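\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assume}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Decentralized Bandit Learning with Delayed Contexts:\\
The Optimal Regret of Every Agent on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$ agents that play the same $K$-armed linear contextual bandit in dimension $d$ for $T$ rounds. They see a distribution over contexts before acting and the context itself afterwards. There is no server. The agents are the vertices of an arbitrary graph, and each link can carry a given number of bits over the horizon. We determine the minimax regret of every agent on every such network, up to polylogarithmic factors in the regret and the budgets, once $T$ exceeds a polynomial in $d$ and $M$. For agent $i$ it is $\sqrt{dT/m_i}$, where $m_i\in[1,M]$ is an explicit function of the cuts of the network. One protocol attains these rates for all agents simultaneously, and no interactive protocol does better for any one agent. It follows that the minimax group regret is $\sqrt{dT}\sum_P\sqrt{|P|}$, where $P$ ranges over the classes of agents that cannot be separated by a cut of fewer than about $d$ bits.
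\end{abstract}

\section{Introduction}
Agents that face the same bandit problem can learn faster by pooling their observations. In a $K$-armed linear contextual bandit, an isolated agent has regret of order $\sqrt{dT}$, whereas each of $M$ agents that share all their data has regret of order $\sqrt{dT/M}$, up to logarithmic factors. The basic question of distributed bandit learning is how much of this gain survives when communication is limited.

Lin and Moothedath \cite{lin} studied this question when the context is observed only after the action is chosen. Using a central server, they obtained group regret $O(d\sqrt{MT}\log^2T)$ with $O(M^{1.5}d^3)$ communicated numbers. They left open the fully decentralized setting, in which agents talk only to their neighbors. In that setting the total amount of communication no longer describes the problem. It matters which links carry the bits, and agents in different positions can learn at very different rates.

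Our goal is to solve the decentralized problem for every graph and every assignment of budgets to its links. Let $b(\partial S)$ be the total budget of the links leaving a set $S$ of agents. Let $\kappa(i,v)$ be the smallest budget of a cut separating $i$ from $v$, with $\kappa(i,i)=\infty$. We show that agent $i$ learns as fast as if it had the data of
\begin{equation}\label{eq:m}
m_i:=\min_{\substack{S\ni i\\ b(\partial S)<k}}\ \sum_{v\in S}\min\Big\{1,\frac{\kappa(i,v)}{k}\Big\},\qquad k:=\frac{d}{40},
\end{equation}
agents. Thus a weakly connected agent counts as a fraction of an agent, and the agents behind one thin cut do not count at all, however many they are.

The main difficulty for the algorithm is to use the fractional agents. They receive too few bits to learn the estimate of the agent they help, so they do not know which actions interest it. They also send too few bits to describe the actions they played. We let each of them explore on its own and turn its data, on request, into the equivalent of a fresh sample of a named action. The main difficulty for the lower bound is that intermediate agents can combine messages, so the contributions of different agents cannot be bounded one at a time.

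Our contributions are the following.
\begin{itemize}
\item We give a protocol that uses $\tilde O(b_e)$ bits on each link $e$ and gives every agent $i$ regret $\tilde O(\sqrt{dT/m_i}+dM)$, for an arbitrary sequence of context distributions (Theorem~\ref{thm:upper}).
\item We prove that under any protocol with $b_e$ bits on each link $e$, agent $i$ has worst-case regret $\tilde\Omega(\sqrt{dT/m_i})$ (Theorem~\ref{thm:lower}).
\item We deduce the minimax group regret of every network (Theorem~\ref{thm:group}).
\end{itemize}

Section~\ref{sec:prob} describes the model and Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:alg} contains the algorithm and its analysis, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:group} treats the group regret and examples, and Section~\ref{sec:con} concludes.

\section{Problem Setting and Notations}\label{sec:prob}
\subsection{Notations}
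We write $[n]=\{1,\dots,n\}$ and $\|z\|_V=\sqrt{z^\top Vz}$. Logarithms are natural unless a base is shown, and $\ell:=\log(2dKMT)$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants. With a tilde they also hide powers of $\ell$.

\subsection{Problem Setting: Decentralized Linear Bandits with Delayed Contexts}
The bandit model follows \cite{kirschner,lin}. There is a set $\X$ of $K$ actions, and each action $x$ and context $c$ have a known feature vector $\phi_{x,c}\in\mathbb R^d$. The context distributions $\mu_1,\dots,\mu_T$ are arbitrary, fixed in advance, and revealed one at a time. In round $t$ all agents see $\mu_t$, and agent $i$ chooses $x_{t,i}\in\X$. A context $c_t\sim\mu_t$ is then drawn independently and shown to all agents, and agent $i$ privately observes
\[
y_{t,i}=\langle\ts,\phi_{x_{t,i},c_t}\rangle+\eta_{t,i}.
\]
Put $\psi_{x,t}=\E_{c\sim\mu_t}[\phi_{x,c}]$, and let $\Delta_t(x)=\max_{x'}\langle\ts,\psi_{x',t}-\psi_{x,t}\rangle$ be the gap of $x$. The regret of agent $i$ and the group regret are
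\[
\R_i(T)=\E\sum_{t=1}^T\Delta_t(x_{t,i}),\qquad \R(T)=\sum_{i=1}^M\R_i(T).
\]

The agents are the vertices of a connected undirected graph $G$, and each link $e$ has an integer budget $b_e\geqslant1$. At the end of a round, an agent may send a binary string to each neighbor, who receives it before the next round. Silence is free. A protocol \emph{respects the budgets} if, in every run, at most $b_e$ bits cross each link $e$ in the two directions together. The agents know $G$, the budgets and $T$.

\begin{assume}
The variables $\eta_{t,i}$ are zero-mean and $1$-subgaussian. They are independent of each other, of the contexts, and of the random choices of the protocol.
\end{assume}
\begin{assume}
We have $\|\ts\|_2\leqslant1$, $\|\phi_{x,c}\|_2\leqslant1$ for all $x,c$, $M,K\geqslant2$, and $T\geqslant d^2M$.
\end{assume}

\section{Related Work}\label{sec:rel}
Bandits with context distributions were introduced in \cite{kirschner}. The protocol of \cite{lin} combines that model with the synchronization rule of \cite{wang}, and asynchronous protocols with a server appear in \cite{he}. Bit constraints on the channel to a server are studied in \cite{salgia}. The closest result is that of Amani et al.\ \cite{amani}. For i.i.d.\ contexts with a known law, they show that group regret $\tilde O(\sqrt{dMT})$ requires $\Omega(dM)$ bits in total and is attained with $\tilde O(dM)$. They also give a consensus-based version for graphs. Gossip and consensus methods \cite{korda,amani,qiu} have guarantees that depend on mixing properties of the network. These works do not identify what can be achieved with a prescribed budget on each link, and we know of no earlier characterization of that kind.

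In distributed Gaussian mean estimation with a fusion center or a blackboard, a machine that sends $b\leqslant d$ bits is worth about $b/d$ of a machine \cite{garg,braverman,barnes}. Formula \eqref{eq:m} gives the same value at the hub of a star. Our Lemma~\ref{lem:fisher} is a weighted and stopped form of the Fisher information argument of \cite{barnes}. Cut arguments for computing functions over general networks appear in \cite{crr,xu}.

Our algorithm uses the layered elimination of \cite{auer,chu}, the determinant argument of \cite{abbasi}, and the use of Jensen's inequality for delayed contexts from \cite{kirschner}. Its withdrawal step resembles directional forgetting in recursive least squares \cite{kulhavy}, and serves the same purpose as data fission \cite{leiner}. For the graph we use the theorems of Gomory and Hu \cite{gomory} and of R\"acke \cite{racke,bkr}.

\section{Decentralized Elimination for Linear Bandits with Delayed Contexts}\label{sec:alg}
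\subsection{Proposed Algorithm and Guarantee}
The agents are partitioned into \emph{coalitions}, whose members keep identical estimates. A coalition improves its estimates by sending a query to a \emph{team} of helpers, who need not belong to it. The coalitions and teams are fixed before play, using the following lemma.

\begin{lemma}\label{lem:teams}
Let $Q\geqslant d$ be an integer. There are an integer $h=O(\ell)$ and a partition of $[M]$ into coalitions as follows. Each coalition $C$ has an integer $n_C\geqslant1$ and a list of $2Q$ pairs $(H,\Gamma)$, where $H\subseteq[M]$ is a team and $\Gamma$ is a subtree of $G$ containing $C\cup H$. Writing $n_v=n_C$ for $v\in C$:
\begin{itemize}
\item[(a)] $n_v=\Omega(m_v/\ell)$ for all $v$, and each team $H$ of $C$ has $|H|\geqslant n_v$ for all $v\in C\cup H$;
\item[(b)] each agent belongs to teams of at most $h$ coalitions;
\item[(c)] each link $e$ lies in $O(\ell^7b_eQ/d)$ of all the listed trees.
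\end{itemize}
\end{lemma}
\begin{proof}
See Section~\ref{sec:teams}.
\end{proof}

We take $Q=\lceil\gamma d\ell\rceil$ for a sufficiently large absolute constant $\gamma$, and fix a leader in each coalition. There are $L=\lceil\log_2T\rceil$ layers. The remaining parameters are
\[
\eps_s=2^{-s},\quad \beta=8\sqrt\ell,\quad \lambda=\frac1{2MhQ},\quad
\zeta_s(n)=\frac{n\eps_s^2}{4h},\quad
w_s(n)=L\max\Big\{1,\frac4{\zeta_s(n)},\frac2{\sqrt{\lambda\zeta_s(n)}}\Big\}.
\]

\noindent{\bf Banks:} For each layer, each agent keeps a private \emph{bank} $(V,U)$, initially $(\lambda I,0)$. To \emph{deposit} an observation $(\phi,y)$, it adds $\phi\phi^\top$ to $V$ and $\phi y$ to $U$. The bank is \emph{ready} for a request $(\psi,\sigma)$ if $\|\psi\|_{V^{-1}}^2\leqslant\sigma^2/(2h)$. In that case a \emph{withdrawal} returns $a=\psi^\top V^{-1}U$ and sets
\begin{equation}\label{eq:withdraw}
V\leftarrow V-\psi\psi^\top/\sigma^2+\lambda I,\qquad U\leftarrow U-\psi a/\sigma^2 .
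\end{equation}
Readiness gives $V-\psi\psi^\top/\sigma^2\succeq(1-\frac1{2h})V$, so $V\succeq\lambda I$ at all times. Removing the information that an answer has used prevents the errors of different answers from reinforcing each other.

\noindent{\bf Queries:} For each layer $s$, the members of a coalition $C$ keep a common pair $(W_s,z_s)$, initially $(\eps_s^2I,0)$. A layer-$s$ query about action $x$, issued in round $t$, has three steps.
\begin{enumerate}
\item The leader picks $(H,\Gamma)$ uniformly among the entries of its list not yet used in layer $s$. It broadcasts $C,s,t,x$ and the index of the entry along $\Gamma$.
\item Let $\sigma^2=|H|\eps_s^2$. At the end of round $t+M$, each $v\in H$ whose layer-$s$ bank is ready for $(\psi_{x,t},\sigma)$ makes a withdrawal. Simultaneous requests are handled in a fixed order. For transmission, the answer is clipped to $[-(MT)^2,(MT)^2]$ and rounded to a multiple of $\eps_s/Q$.
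\item The sum and the number of the answers are accumulated along $\Gamma$ and broadcast back. The query \emph{succeeds} if at least $|H|/2$ agents answered. In that case, at the end of round $t+3M$, the members of $C$ add $\psi_{x,t}\psi_{x,t}^\top$ to $W_s$ and $\psi_{x,t}\bar a$ to $z_s$, where $\bar a$ is the average answer.
\end{enumerate}
The query is \emph{pending} in rounds $t+1,\dots,t+3M$. The schedule is feasible because $\Gamma$ has fewer than $M$ links. Algorithm~\ref{alg} gives the full protocol.

\begin{algorithm}[h]
\caption{Decentralized elimination, for agent $v$ in coalition $C$}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Observe $\mu_t$ and set $A^0=A^1=\X$, $r=1$
\While{$r\leqslant L$ and $\max_{x\in A^r}\|\psi_{x,t}\|_{W_r^{-1}}\leqslant1$}
\State $A^{r+1}=\{x\in A^r:\max_{x'\in A^r}\langle W_r^{-1}z_r,\psi_{x',t}-\psi_{x,t}\rangle\leqslant6\beta\eps_r\}$, and then $r=r+1$
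\EndWhile
\State Set $A^s=A^r$ for all $s>r$, and call $r$ the \emph{critical} layer
\If{$v$ is the leader, $r\leqslant L$, and in layer $r$ the coalition has issued fewer than $Q$ queries and has none pending}
\State With probability $1/(320w_r(n_C))$, issue a layer-$r$ query about the first $x\in A^r$ with $\|\psi_{x,t}\|_{W_r^{-1}}>1$
\EndIf
\State For each $s\in[L]$, let $u_{t,v,s}=\max_{x\in A^{s-1}}\|\psi_{x,t}\|^2_{V^{-1}}$, with $V$ taken from bank $s$
\State Draw $s=s_{t,v}$ uniformly from $[L]$
\If{$u_{t,v,s}>\zeta_s(n_v)$}
\State Play the first maximizer $x$, observe $c_t$ and $y_{t,v}$, and deposit $(\phi_{x,c_t},y_{t,v})$ in bank $s$
\Else
\State Play any action in $A^r$
\EndIf
\State Carry out the query steps that are due
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In every run, Algorithm~\ref{alg} sends $O(\ell^{10}b_e)$ bits over each link $e$. Simultaneously for all agents $i$,
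\[
\R_i(T)=O\Big(\ell^6\Big(\sqrt{dT/m_i}+dM\Big)\Big).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:analysis}.
\end{proof}

The term $dM$ accounts for the travel time of messages and is dominated when $T\geqslant dM^3$. Together with Theorem~\ref{thm:lower}, the result shows that the agents' interests do not conflict, up to logarithmic factors: each does as well as if the whole network worked for it alone. The delayed context is used in the deposits. If the banks stored $\psi_{x,t}$, the fluctuation of the common context would enter the noise of every agent and would not average out over a team.

\subsection{Regret Analysis}\label{sec:analysis}
Lemmas~\ref{lem:bank} and~\ref{lem:conf} show that the estimates are accurate. Lemma~\ref{lem:cover} shows that helpers are usually able to answer, and Lemma~\ref{lem:critical} bounds the time a coalition spends waiting. Put $\delta=(KMT)^{-4}$, so that $\log(2/\delta)\leqslant4\ell\leqslant Q/4$. By Lemma~\ref{lem:teams}(b), each bank has at most $hQ$ withdrawals.

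\begin{prop}\label{prop:conc}
Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration, with conditional means $p_t$, and let $\delta'\in(0,1)$. Each of the following holds with probability at least $1-\delta'$:
\[
\sum_tX_t\leqslant2\sum_tp_t+\log\frac1{\delta'},\qquad \sum_tp_t\leqslant2\sum_tX_t+2\log\frac1{\delta'}.
\]
\end{prop}
\begin{proof}
On $[0,1]$ we have $e^x\leqslant1+2x$ and $e^{-x}\leqslant1-x/2$. Hence $\exp\sum(X_t-2p_t)$ and $\exp\sum(p_t/2-X_t)$ are supermartingales. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:bank}
Fix a sequence of deposits and $N$ withdrawals for one bank, together with their vectors $\phi$ and requests $(\psi,\sigma)$. Suppose the deposited rewards are $y=\phi^\top\theta+\eta$, for any $\theta\in\mathbb R^d$ and any real numbers $\eta$. Then the normalized errors $\xi=(a-\psi^\top\theta)/\sigma$ are linear functions of $(\eta,\theta)$, and
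\[
\sum\xi^2\leqslant\sum\eta^2+(N+1)\lambda\|\theta\|_2^2 .
\]
\end{lemma}
\begin{proof}
Linearity holds because $V$ does not depend on the rewards. Put $Z=U-V\theta$ and
\[
F=\|Z\|^2_{V^{-1}}=\max_g\,(2g^\top Z-g^\top Vg).
\]
Initially $F=\lambda\|\theta\|_2^2$. A deposit adds $2\eta\,g^\top\phi-(g^\top\phi)^2\leqslant\eta^2$ to the expression being maximized. Adding $\lambda I$ to $V$ adds $-2\lambda g^\top\theta-\lambda\|g\|_2^2\leqslant\lambda\|\theta\|_2^2$.

It remains to consider the subtractions in \eqref{eq:withdraw}. Let $g=V^{-1}Z$, so that $\sigma\xi=\psi^\top g$. The new values are $V'=V-\psi\psi^\top/\sigma^2$ and $Z'=Z-\psi\psi^\top g/\sigma^2=V'g$. Thus $F$ becomes $g^\top V'g=F-\xi^2$. Since $F\geqslant0$ at the end, the claim follows.
\end{proof}

\begin{lemma}\label{lem:conf}
With probability $1-O(1/T)$, for every coalition, round $t$, layer $s$ and action $x$ with $\|\psi_{x,t}\|_{W_s^{-1}}\leqslant1$,
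\[
|\langle W_s^{-1}z_s-\ts,\psi_{x,t}\rangle|\leqslant\beta\eps_s .
\]
\end{lemma}
\begin{proof}
Fix $s$. Condition on the contexts, on the random seeds of all agents, and on all $\eta_{t,v}$ with $s_{t,v}\ne s$. The decisions in a layer depend only on the contexts, the seeds, the lower layers, and the matrices $V,W$ of that layer. By induction over layers and rounds, the conditioning therefore fixes all lower layers and the whole schedule of deposits, queries and withdrawals in layer $s$. The vector $\eta$ of remaining noise variables still has independent $1$-subgaussian entries.

Let $\xi$ be the vector of normalized errors of all withdrawals in layer $s$. Sum Lemma~\ref{lem:bank} over the $M$ banks and use $M(hQ+1)\lambda\leqslant1$. This gives $\xi=B_1\eta+B_2\ts$ for fixed matrices $B_1,B_2$ of operator norm at most one.

Fix a coalition and $\psi=\psi_{x,t}$ with $\|\psi\|_{W_s^{-1}}\leqslant1$. Let $\psi_j$ and $\bar a_j$ belong to its successful queries so far, and put $\alpha_j=\psi^\top W_s^{-1}\psi_j$. Then $\sum_j\alpha_j^2\leqslant1$ and
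\[
\langle W_s^{-1}z_s-\ts,\psi\rangle=\sum_j\alpha_j(\bar a_j-\psi_j^\top\ts)-\eps_s^2\psi^\top W_s^{-1}\ts .
\]
The last term has absolute value at most $\eps_s$. Rounding changes the sum by at most $\eps_s$, since there are at most $Q$ terms. Without rounding and clipping, the sum equals $g^\top\xi$ for a fixed vector $g$. If $N_j\geqslant|H_j|/2$ agents answered query $j$, then
\[
\|g\|_2^2=\sum_j\alpha_j^2\,|H_j|\eps_s^2/N_j\leqslant2\eps_s^2 .
\]
Hence $|g^\top\xi|\leqslant\sqrt2\,\eps_s(1+\sqrt{2\log(2/\delta)})$ with probability at least $1-\delta$, and the total error is at most $(4+4\sqrt\ell)\eps_s\leqslant\beta\eps_s$. Take a union bound over at most $MTLK$ choices.

Finally, Markov's inequality gives $\sum_{t,v}\eta_{t,v}^2\leqslant(MT)^3$ with probability at least $1-(MT)^{-2}$. On this event every answer satisfies $|a|\leqslant1+\frac12\sqrt{M((MT)^3+1)}\leqslant(MT)^2$, so none is clipped.
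\end{proof}

On the event of Lemma~\ref{lem:conf}, the elimination step of layer $s$ keeps every action of $A^s$ with gap at most $4\beta\eps_s$. In particular it keeps an optimal action, and so it removes every action with gap above $8\beta\eps_s$. If $r$ is the critical layer, it follows that
\begin{equation}\label{eq:sandwich}
\{x:\Delta_t(x)\leqslant8\beta\eps_s\}\ \subseteq\ A^s\ \subseteq\ \{x:\Delta_t(x)\leqslant16\beta\eps_{\min\{s,r\}}\}.
\end{equation}
An action queried in layer $s$ thus has gap at most $16\beta\eps_s=8\beta\eps_{s-1}$. It therefore lies in the set $A^{s-1}$ of \emph{every} coalition. This is why helpers need not know the estimates of the agents they help.

\begin{lemma}\label{lem:cover}
With probability $1-O(1/T)$, for all $v$, $s$ and integers $n\in[n_v,M]$, at most $10Qw_s(n)$ rounds have $u_{t,v,s}>\zeta_s(n)$.
\end{lemma}
\begin{proof}
Consider bank $s$ of agent $v$. It always satisfies $\lambda I\preceq V\preceq(T+1)I$. A withdrawal lowers $\log\det V$ by at most $-\log(1-\frac1{2h})\leqslant1/h$. A deposit with $Y=\|\phi\|_{V^{-1}}$ raises it by $\log(1+Y^2)\geqslant\frac12\min\{1,Y^2\}$. For $\gamma$ large enough, therefore,
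\begin{equation}\label{eq:potential}
\sum_{\text{deposits}}\min\{1,Y^2\}\leqslant2\Big(d\log\frac{T+1}\lambda+Q\Big)\leqslant4Q .
\end{equation}
Suppose $u_{t,v,s}>\zeta:=\zeta_s(n)$. With probability $1/L$ the agent draws layer $s$, and it then makes a deposit because $n\geqslant n_v$. Let $p=\E_{c_t}\min\{1,Y^2\}$ for this deposit. Jensen's inequality and the bound $Y\leqslant\lambda^{-1/2}$ give
\[
\sqrt\zeta\leqslant\E_{c_t}Y\leqslant\sqrt p+\lambda^{-1/2}p .
\]
Hence $p\geqslant\min\{\zeta/4,\sqrt{\lambda\zeta}/2\}$. Each such round thus contributes at least $1/w_s(n)$ to the sum in \eqref{eq:potential} in conditional expectation. By Proposition~\ref{prop:conc}, with probability at least $1-\delta$ there are at most $(8Q+2\log(1/\delta))w_s(n)$ such rounds. Take a union bound over $v$, $s$ and $n$.
\end{proof}

\begin{lemma}\label{lem:critical}
With probability $1-O(1/T)$, for all $C$ and $s\in[L]$, layer $s$ is critical for $C$ in at most $960Qw_s(n_C)+3MQ$ rounds.
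\end{lemma}
\begin{proof}
Fix $C$ and $s$, and put $w=w_s(n_C)$ and $q=1/(320w)$. Call a team $H$ \emph{cold} in round $t$ if more than half of its members have $u_{t,v,s}>\zeta_s(|H|)$. We intersect the events below with those of Lemmas~\ref{lem:conf} and~\ref{lem:cover}.

We first show that a completed query succeeds if its team was not cold in the round $t$ when it was issued. Let $v\in H$ have $u_{t,v,s}\leqslant\zeta_s(|H|)$. The queried action lies in the set $A^{s-1}$ of $v$, so $\|\psi_{x,t}\|^2_{V^{-1}}\leqslant\sigma^2/(4h)$ at the start of round $t$. The layer-$s$ queries of any one coalition are more than $3M$ rounds apart. Hence at most $h$ withdrawals occur before $v$ handles the request. As $(1-\frac1{2h})^h\geqslant\frac12$, they at most double $\|\psi_{x,t}\|^2_{V^{-1}}$, so $v$ is ready.

Next we count the queries. By Lemmas~\ref{lem:teams}(a) and~\ref{lem:cover}, each team of $C$ is cold in at most $20Qw_s(|H|)\leqslant20Qw$ rounds. At least $Q$ entries are always unused, so in any round a given entry is selected with conditional probability at most $q/Q$. The conditional probabilities of querying a cold team therefore sum to at most
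\[
2Q\cdot20Qw\cdot q/Q=Q/8 .
\]
By Proposition~\ref{prop:conc}, except with probability $\delta$, at most $Q/2$ queries go to cold teams. Each successful query at least doubles $\det W_s$, so at most $d\log_2(1+T/\eps_s^2)$ succeed. At most one query is unfinished at time $T$. For $\gamma$ large enough, the total is less than $Q$, and the limit on queries is never reached.

Consequently, whenever layer $s$ is critical and has no pending query, a query is issued with probability $q$. By Proposition~\ref{prop:conc}, except with probability $\delta$, there are at most $3Q/q=960Qw$ such rounds. A query is pending in at most $3MQ$ rounds. A union bound over $C$ and $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The failure events contribute $O(1)$ to $\R_i(T)$, so assume that none occurs. Let $r$ be the critical layer of agent $i$ in round $t$. By \eqref{eq:sandwich}, its action has gap at most $16\beta\eps_r$, plus $32\beta\eps_s$ if it deposits in bank $s$. The rounds with $r=L+1$ contribute $O(\beta)$ to the first term. By Lemmas~\ref{lem:cover} and~\ref{lem:critical}, the sum of the gaps is
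\[
O(\beta)\Big(MQ+\sum_{s=1}^L\eps_s\min\{T,Qw_s(n_i)\}\Big).
\]
Using $\min\{x,y\}\leqslant\sqrt{xy}$ and $n_i=\Omega(m_i/\ell)$,
\[
\eps_s\min\{T,Qw_s(n_i)\}\leqslant QL\eps_s+4\sqrt{\frac{QLhT}{n_i}}+4QL\sqrt{\frac h{\lambda n_i}}
=O\Big(d\ell^2+\ell^2\sqrt{\frac{dT}{m_i}}+\ell^4\sqrt{\frac{d^3M}{m_i}}\Big).
\]
Since $T\geqslant d^2M$, the regret bound follows.

{\bf Communication:} A query sends three messages of $O(\ell)$ bits over each link of its tree. Each listed tree is used at most once in each of the $L$ layers. By Lemma~\ref{lem:teams}(c), link $e$ carries $O(\ell\cdot L\cdot\ell^7b_eQ/d)=O(\ell^{10}b_e)$ bits.
\end{proof}

\subsection{Construction of the Teams}\label{sec:teams}
We use the following form of R\"acke's theorem.

\begin{prop}[\cite{racke,bkr}]\label{prop:racke}
There is a rooted tree of height $O(\log M)$, whose leaves are the vertices of $G$, with the following property. Let $D_a$ be the set of leaves below node $a$. Consider nonnegative demands between pairs of vertices such that, for every $a$, the total demand between $D_a$ and its complement is at most $b(\partial D_a)$. Then the demands can be routed fractionally in $G$ with load $O(\log^4M)\,b_e$ on each link $e$.
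\end{prop}

\begin{proof}[Proof of Lemma~\ref{lem:teams}]
We may assume that no node of this tree has exactly one child. Let $h$ be its height plus one, and order the leaves so that every $D_a$ is an interval. Give the edge above $a$ the capacity $p_a=\min\{1,2b(\partial D_a)/k\}$, and call it \emph{strong} if $p_a=1$. Note that $p_a\geqslant1/d$. Two agents are in the same coalition if they are joined by a path of strong edges. Put $m_C=\max_{i\in C}m_i$, $J=\lceil\log_2d\rceil+1$ and $n_C=\lceil m_C/J\rceil$.

\emph{Step 1: a flow.} Fix $C$, and let its \emph{top} $r$ be the highest node reachable from $C$ by strong edges. Then $b(\partial D_r)<k/2$. For $v\in D_r$, let $\pi_v$ be the least capacity on the path from $r$ to $v$, with $\pi_v=1$ if the path is empty. An edge below $r$ that is not strong has no member of $C$ below it. Hence
\begin{equation}\label{eq:pi}
\pi_v\geqslant\min\{1,\kappa(i,v)/k\}\qquad\text{for all }i\in C,\ v\in D_r .
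\end{equation}
Let each $v\in D_r$ supply at most $\pi_v/m_C$. We claim that one unit of flow can be sent to $r$ within the capacities $p_a$. By the max-flow min-cut theorem, it suffices to show that
\[
\sum_{a\in F}p_a+\sum_{v\in S}\pi_v/m_C\geqslant1
\]
for every set $F$ of edges below $r$, where $S\subseteq D_r$ consists of the leaves that $F$ does not separate from $r$. Suppose the first sum is less than one. Then $F$ has no strong edge, so $C\subseteq S$, and
\[
b(\partial S)\leqslant b(\partial D_r)+\sum_{a\in F}b(\partial D_a)<k .
\]
By \eqref{eq:m} and \eqref{eq:pi}, $\sum_{v\in S}\pi_v\geqslant m_C$. This proves the claim.

\emph{Step 2: preliminary teams.} For some $j\in\{0,\dots,J-1\}$, the agents with $2^{-j-1}<\pi_v\leqslant2^{-j}$ supply at least $1/J$ of this flow. Scan them in order, and close a segment as soon as its flow reaches $2^{-j}/J$. Join any remainder to the last segment. Each agent supplies at most $2^{-j}/m_C$, so each segment has at least $m_C/J$ agents and flow at most $3\cdot2^{-j}$. A \emph{preliminary team} of $C$ is a segment drawn with probability proportional to its flow.

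Let $a$ be strictly below $r$. The segments contained in $D_a$ have total flow at most $p_a$. At most two other segments meet $D_a$, and if any segment does, then $p_a>2^{-j-1}$. A preliminary team therefore meets $D_a$ with probability at most $13Jp_a$.

\emph{Step 3: final teams.} Draw a preliminary team of $C$. If it contains a member of a coalition $C'$ with $m_{C'}>m_C$, discard it and repeat with one such $C'$ in place of $C$. The top of $C'$ lies strictly below that of $C$, so the process stops at a team $H\subseteq D_r$. This team satisfies (a). Property (b) holds because each leaf lies below at most $h$ tops.

Suppose $H$ meets $D_a$, with $a$ strictly below $r$. Consider the last coalition in the process whose top is strictly above $a$. Its preliminary team meets $D_a$: either that team is $H$, or it contains a member of the next coalition, which lies inside $D_a$. At most $h$ coalitions have their tops above $a$, and each draws at most once. Hence $H$ meets $D_a$ with probability at most $13hJp_a$.

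\emph{Step 4: routing.} Place a unit demand between consecutive members of $C\cup H$. At most two of these demands cross the boundary of $D_a$. None does unless $a$ is strictly below $r$ and $D_a$ meets $C\cup H$, and for such $a$ we have $p_a=1$ whenever $D_a$ meets $C$. Summed over all coalitions, the expected demand across $D_a$ is thus at most
\[
26h^2Jp_a=O(\ell^3/d)\,b(\partial D_a).
\]
Route the expected demands by Proposition~\ref{prop:racke}, and decompose the flow of each pair into paths. For each realized demand, draw a path with probability proportional to its flow. Let $\Gamma$ be a spanning tree of the union of the paths drawn for $C$. The expected number of coalitions whose tree contains $e$ is $O(\ell^7b_e/d)$.

Repeat this construction $2Q$ times for each coalition, independently. By Proposition~\ref{prop:conc} with $\delta'=M^{-2}$ and a union bound over the links, (c) holds with positive probability. Fix such an outcome.
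\end{proof}

\section{Lower Bound}\label{sec:lower}
The following bound allows arbitrary interaction, coding at intermediate agents, and shared randomness. It holds even if all contexts are known in advance.

\begin{theorem}\label{thm:lower}
For every $m\geqslant1$ there are features, a sequence of context distributions, and a prior on $\ts$ such that, with standard Gaussian noise, the following holds. Under any protocol that respects the budgets, every agent $i$ with $m_i\leqslant m$ has
\[
\E_{\ts}\R_i(T)=\Omega\big(\ell^{-3/2}\sqrt{dT/m}\big).
\]
In particular, the worst-case regret of agent $i$ is $\Omega(\ell^{-3/2}\sqrt{dT/m_i})$.
\end{theorem}

The proof uses a nested family of cuts, given by Proposition~\ref{prop:gh}, and an information bound for one level of that family, given by Lemma~\ref{lem:fisher}.

\begin{prop}[\cite{gomory}]\label{prop:gh}
There is a weighted tree on $[M]$ in which the weight of each edge equals $b(\partial S)$, where $S$ is either side of that edge, and $\kappa(u,v)$ is the least weight on the path from $u$ to $v$.
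\end{prop}

\begin{lemma}\label{lem:fisher}
Let at most $M$ agents, divided into parties $0,1,\dots,n$, run a deterministic protocol for $\tau\leqslant T$ rounds with messages of bounded length. Each agent has $\tau$ inputs, and all inputs are independent Gaussians of variance one. In party $a\geqslant1$, the inputs of at most $\omega_a$ agents have mean $\vartheta$, where $\omega_a\leqslant m$, $m\geqslant1$ and $\sum_a\omega_a\leqslant M$. All other means are fixed.

Call $\sum_{a\geqslant1}\omega_aN_a$ the \emph{load}, where $N_a$ is the number of bits that party $a$ sends to other parties. Let $E$ be an event determined by the messages between parties and the inputs of party $0$, on which the load is at most $m$. Then for every $\rho>0$,
\[
|\Pb_{\vartheta=\rho}(E)-\Pb_{\vartheta=-\rho}(E)|\leqslant\rho\sqrt{18\tau m\ell}.
\]
\end{lemma}
\begin{proof}
List the bits sent between parties by round, using a fixed order of the directed links within a round. Label each bit with its round and link. Let $\Pi$ be this list, stopped just after the first bit that takes the load above $m$, if there is one. From now on $N_a$ counts only bits in $\Pi$, so $\sum_a\omega_aN_a\leqslant2m$.

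Let $X_a$ denote the inputs of party $a$. The event $\{\Pi=\pi\}$ says that each party acts as in $\pi$ when it receives the messages in $\pi$. It therefore has the form $\bigcap_a\{X_a\in A_a(\pi)\}$, and its probability is $\prod_au_a(\pi)$, where $u_a(\pi)=\Pb(X_a\in A_a(\pi))$. The event $E$ is determined by $(\Pi,X_0)$, and the law of $X_0$ given $\Pi$ does not depend on $\vartheta$. It suffices to bound the total variation distance between the two laws of $\Pi$. By the Cauchy--Schwarz inequality, this distance is at most $\rho\sup_\vartheta\sqrt{I(\vartheta)}$, where $I$ is the Fisher information of $\Pi$.

Give each party its own copy of $\vartheta$, and differentiate $\sum_\pi\prod_au_a(\pi)=1$ with respect to two different copies. This shows that the scores $\partial_\vartheta\log u_a(\Pi)$ are orthogonal. The score of party $a$ equals $\E[Z\mid X_a\in A_a(\pi)]$, where $Z$ is a centered Gaussian of variance at most $\tau\omega_a$. By Jensen's inequality, for any event $A$ and real $\nu$,
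\[
\nu\,\E[Z\mid A]\leqslant\log\E[e^{\nu Z}\mid A]\leqslant\nu^2\tau\omega_a/2+\log(1/\Pb(A)).
\]
Optimizing over $\nu$ gives
\[
I(\vartheta)\leqslant2\tau\sum_{a\geqslant1}\omega_a\,\E\log\frac1{u_a(\Pi)}.
\]

The expectation on the right is the conditional entropy of $\Pi$ given the inputs of all parties other than $a$. Given those inputs, $\Pi$ is determined by the list of the $N_a$ labeled bits sent by $a$. There are at most $2M^2T$ labeled bits, so the numbers $(1-\frac1{2M})(4M^3T)^{-N}$, assigned to lists of length $N\geqslant0$, sum to at most one. By Gibbs' inequality the entropy is at most $\E[N_a]\log(4M^3T)+1/M$. Hence
\[
I(\vartheta)\leqslant2\tau\big(2m\log(4M^3T)+1\big)\leqslant18\tau m\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} Put $\tau=\lfloor T/d\rfloor$ and $\rho=1/(40\sqrt{\tau m\ell^3})$. Let $\ts$ be uniform on $\{\pm\rho\}^d$. Its norm is at most one because $\tau\geqslant d$. There are $d$ phases of $\tau$ rounds, and any remaining rounds have zero features. In phase $j$ the context is deterministic, and the features of the actions are $+e_j$ and $-e_j$, repeated if $K>2$. A wrong sign costs $2\rho$. A reward multiplied by the sign of the action has law $N(\ts_j,1)$ whichever action is played. We may therefore regard these signed rewards as independent inputs of the agents.

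\emph{The cuts.} Fix $i$ with $m_i\leqslant m$, and let $S$ attain the minimum in \eqref{eq:m}. Root the tree of Proposition~\ref{prop:gh} at $i$. Let $J$ now be the number of integers $l\geqslant1$ with $2^{l-1}\leqslant k$, so that $J+1\leqslant2\ell$. For $l\in[J]$, an agent $v$ has \emph{level} $l$ if $2^{l-1}\leqslant\kappa(i,v)<2^l$. The other agents, including $i$, form the \emph{core}. They have $\kappa(i,v)>k$, so at most $m$ of them lie in $S$.

A \emph{branch of level $l$} is the set of agents below a tree edge of weight less than $2^l$ that has no other such edge above it. Branches of the same level are disjoint and do not contain $i$. Each is contained in a branch of every higher level, and every agent of level $l$ lies in a branch of level $l$. For a branch $B$ of level $l$, let $\omega_B$ be the number of agents of level $l$ in $B\cap S$. A set that is a branch at several levels is counted once for each. Since $2^l\leqslant2\min\{k,\kappa(i,v)\}$ for an agent $v$ of level $l$,
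\begin{equation}\label{eq:weights}
\sum_B\omega_B\,b(\partial B)\leqslant2km .
\end{equation}
Remove from $S$ all branches with $\omega_B>m$, and call the remaining set $S'$. Then $i\in S'$, and $b(\partial S')\leqslant3k$ by \eqref{eq:weights}.

The \emph{level-$l$ load} of a phase is $\sum_B\omega_BN_B$, where $B$ ranges over the branches of level $l$ and $N_B$ counts the bits sent from $B\cap S'$ to $S'\setminus B$ in that phase. Call a phase \emph{bad} if a bit crosses the boundary of $S'$ or if some level has load above $m$. Because the protocol respects the budgets, \eqref{eq:weights} shows that every run has at most $3k+2k=d/8$ bad phases.

\emph{One phase.} Fix a phase $j$ and a round $t$ in it. Condition on all random seeds and on everything before the phase, all of which is independent of $\ts_j$. Write $\Pb_\pm$ for the conditional laws when $\ts_j=\pm\rho$. Define the \emph{isolated run} on $S'$ by deleting all messages that cross its boundary in this phase and truncating each remaining message on a link $e$ to $b_e$ bits. It agrees with the real run on $S'$ unless the phase is bad.

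For $l\in[J+1]$, let $E_l$ be the event that, in the isolated run, agent $i$ plays $+e_j$ in round $t$ and every level $l'\geqslant l$ has load at most $m$. For $0\leqslant l\leqslant J$, let $\Pb^l$ be the law under which the agents of levels $1,\dots,l$ have inputs of mean $-\rho$ and all others have mean $+\rho$. Thus $\Pb^0=\Pb_+$.

To compare $\Pb^{l-1}$ with $\Pb^l$, take as parties the nonempty sets $B\cap S'$, for the branches $B$ of level $l$. Let party $0$ be the rest of $S'$, which contains $i$. Because the branches are nested, a link counted in the load of a level $l'\geqslant l$ either joins two parties or lies inside party $0$. Hence Lemma~\ref{lem:fisher} applies to $E_l$, and
\[
\Pb^l(E_{l+1})\geqslant\Pb^l(E_l)\geqslant\Pb^{l-1}(E_l)-\rho\sqrt{18\tau m\ell}.
\]
Passing from $\Pb^J$ to $\Pb_-$ changes the means of at most $m$ core agents in $S'$. By Pinsker's inequality, this changes the probability of $E_{J+1}$ by at most $\rho\sqrt{\tau m}$. Altogether,
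\[
\Pb_-(E_{J+1})\geqslant\Pb_+(E_1)-(J+1)\rho\sqrt{18\tau m\ell}\geqslant\Pb_+(E_1)-\tfrac14 .
\]

Let $F$ be the event that $i$ plays $+e_j$ in round $t$ of the real run. Then $\Pb_+(E_1)\geqslant\Pb_+(F)-\Pb_+(\text{bad})$ and $\Pb_-(F)\geqslant\Pb_-(E_{J+1})-\Pb_-(\text{bad})$. Average over the sign of $\ts_j$ and remove the conditioning. It follows that agent $i$ plays the wrong sign in round $t$ with probability at least $\frac38-\Pb(\text{phase $j$ is bad})$. Summing over all rounds,
\[
\E_{\ts}\R_i(T)\geqslant2\rho\tau\Big(\frac{3d}8-\frac d8\Big)=\Omega\big(\ell^{-3/2}\sqrt{dT/m}\big).\qedhere
\]
\end{proof}

\section{Group Regret and Examples}\label{sec:group}
Since $\kappa(u,w)\geqslant\min\{\kappa(u,v),\kappa(v,w)\}$, the relation $\kappa(u,v)\geqslant k/2$ is an equivalence relation. Let $\mathcal P$ be the set of its classes, and put $\Phi=\sum_{P\in\mathcal P}\sqrt{|P|}$.

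\begin{theorem}\label{thm:group}
Every protocol that respects the budgets has worst-case group regret $\Omega(\ell^{-7/2}\,\Phi\sqrt{dT})$. There is a protocol that uses $O(\ell^{10}b_e)$ bits on each link $e$ and has group regret $O(\ell^6(\Phi\sqrt{dT}+dM^2))$.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with the budgets $2b_e$. For these budgets and $i\in P$, every set $S$ allowed in \eqref{eq:m} contains $P$, and each member of $P$ contributes one to the sum. Thus $m_i\geqslant|P|$, and we sum over $i$.

For the lower bound, contract the edges of weight at least $k/2$ in the tree of Proposition~\ref{prop:gh}. The nodes of the resulting tree are the classes. For some $j$, the classes with size in $[2^j,2^{j+1})$ contribute $\Omega(\Phi/\ell)$ to $\Phi$. Mark them, and take the smallest subtree containing them. Its leaves are marked, and a tree has no more nodes of degree at least three than leaves. So at least half of the marked classes have degree at most two in the subtree.

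For each such class, let $S$ be its union with the parts of the full tree that hang from it outside the subtree. These sets are disjoint. At most two tree edges leave $S$, and every link leaving $S$ crosses the cut of one of them, so $b(\partial S)<k$. Hence $m_i\leqslant|S|$ for all $i\in S$, and $\sum_{i\in S}m_i^{-1/2}\geqslant2^{j/2}$. It follows that $\sum_im_i^{-1/2}=\Omega(\Phi/\ell)$. Grouping the $m_i$ by powers of two gives a number $m$ with $|\{i:m_i\leqslant m\}|/\sqrt m=\Omega(\Phi/\ell^2)$. Apply Theorem~\ref{thm:lower} with this $m$.
\end{proof}

We close by evaluating \eqref{eq:m} when every link has the same budget $b$.

\noindent{\bf Regular networks:} Suppose $G$ is $D$-regular and $D$-edge-connected, as are rings, tori, hypercubes and complete graphs. Then $m_i=M$ if $Db\geqslant k$, and $m_i=1$ otherwise. The gain from collaboration thus goes from none to full at about $d/D$ bits per link. The diameter and the spectral gap do not enter the leading term.

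\noindent{\bf Stars:} If $b\geqslant k$, then $m_i=M$ for every agent. For long horizons this matches the regret and communication that \cite{amani} obtains for i.i.d.\ contexts. If $b<k$, each leaf has $m_i=1$, while the hub has $m_i=\Theta(1+Mb/k)$. The hub can therefore gain a great deal even though the group as a whole does not.

\noindent{\bf Spiders:} Attach $r$ paths of equal length to a hub, and let $b<k$. Every other agent has the same connectivity $b$ to the hub, whatever $r$ is. Yet the hub has $m_i=1$ if $rb<k$, and $m_i=\Theta(1+Mb/k)$ if $rb\geqslant2k$. The connectivities $\kappa(i,v)$ alone therefore do not determine the regret of agent $i$, and the minimum over $S$ in \eqref{eq:m} is needed.

\section{Conclusion}\label{sec:con}
We determined the individual and group minimax regret of linear bandits with delayed contexts on every undirected network with link budgets. The bounds match for $T\geqslant\max\{d^2M,dM^3\}$, up to powers of $\log(dKMT)$ in both the regret and the budgets. We did not optimize these powers. The protocol assumes a known network and context distributions that are common to all agents and do not react to the play. It remains open to remove these assumptions, to find the exact effect of latency at short horizons, and to treat action sets so large that naming one action costs about $d$ bits.

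\end{document}
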